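# Learning Return Distributions in Continuous-Time Reinforcement Learning via Paired Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

In continuous-time reinforcement learning (CTRL), one randomly timed measurement per grid interval suffices to learn the expected return. We ask how many are needed to learn the *distribution* of the return, and show that the answer is two. With one, the return variance is not identifiable and CVaR regret can be linear. With two, optimistic maximum likelihood matches the known variance-dependent regret bound for the mean, up to logarithms, for every Wasserstein-Lipschitz objective. No regularity of the dynamics or reward is required. In particular, two measurements per episode give $\widetilde O(\sqrt N)$ regret over $N$ episodes. The law of the two times matters. Independent uniform times suffice for CVaR and concave Lipschitz utilities, but their worst-case regret for general Lipschitz utilities is $\widetilde\Theta(N^{2/3})$. Spreading their lag over all dyadic scales restores the square-root rate. The upper bounds rest on a new stability inequality for additive functionals of arbitrary Markov processes.

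## 1 Introduction

An agent controlling a continuous-time system earns an integral along a path that it measures only a few times. Zhao et al. (2025a) showed how to maximize the expectation of this integral. Their algorithm, CT-MLE, adds one uniformly timed measurement to each interval of a grid and achieves regret
$$
\widetilde O\Big(d^2+d\sqrt{\textstyle\sum_n \mathrm{Var}^{u_n}+\sum_{n,k}\Delta_{n,k}^2}\Big). \tag{1}
$$
Here $d$ measures the complexity of the model class, $\mathrm{Var}^{u_n}$ is the return variance of the $n$-th policy, and $\Delta_{n,k}$ are the grid gaps.

The extra measurement works because expectation is linear. Many relevant quantities are not, including lower tails, expected utilities, and the variance in (1), whose estimation Zhao et al. name as a next step. This leads to our first question:

> *How many random measurements per interval are needed to learn the distribution of the return?*

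One might expect the number to grow with the desired accuracy, since the $k$-th moment involves $k$ times. The Markov property does express multi-time laws through two-time laws. However, chaining estimated kernels accumulates error, and without regularity there is no mesh at which refinement can stop. Short lags may also carry information that uniform times rarely sample. Hence our second question:

> *Does it matter how those measurements are randomized?*

Our contributions are as follows.

- We bound the distance between the return distributions of two Markov processes by the Hellinger distance between their laws at two random times. For convex test functions and uniform times, the bound is linear up to a logarithm (Theorem 5.3).
- We give an algorithm, Pair-MLE, that extends (1) from the mean to all Wasserstein-Lipschitz objectives. It costs one more measurement per interval than CT-MLE (Theorem 5.4).
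- We show that the second measurement is necessary, and that uniform times lose a polynomial factor for general objectives (Proposition 5.6 and Theorem 5.7).

For a fixed grid and bounded model complexity, the worst-case regret is:

| Extra measurements per interval | Mean | CVaR, concave Lipschitz utilities | All Wasserstein-Lipschitz objectives |
|---|---|---|---|
| One | $\widetilde O(\sqrt N)$ by (1) | $\Theta(N)$ | $\Theta(N)$ |
| Two, independent uniform | $\widetilde O(\sqrt N)$ | $\widetilde O(\sqrt N)$ | $\widetilde\Theta(N^{2/3})$ |
| Two, multiscale lag | $\widetilde O(\sqrt N)$ | $\widetilde O(\sqrt N)$ | $\widetilde O(\sqrt N)$ |

**Notation.** The symbols $\lesssim$ and $\gtrsim$ hide universal constants. We write $\mathbb V$ for variance and $\mathbb H^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$, so that $\mathrm{TV}\le\sqrt2\,\mathbb H$.

## 2 Additional Related Work

### 2.1 Continuous-time learning from discrete measurements

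Treven et al. (2023) and Zhao et al. (2025a,b) study how measurement times affect learning in CTRL. Guo et al. (2026) treat Poisson decision epochs. These works concern the expected return. Our variance analysis follows the Hellinger approach of Wang et al. (2024), as does that of CT-MLE.

Duffie and Glynn (2004) estimate parameters of Markov processes from randomly timed samples. Ngo and Ogawa (2011) approximate occupation times on a grid whose mesh tends to zero. Multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015) lowers the average cost of discretization but still uses fine grids on some paths. We borrow its telescoping over scales. Here the fine grids appear only in the proof.

### 2.2 Risk-sensitive and distributional reinforcement learning

In discrete time, square-root regret is known for spectral risk measures (Bastani et al., 2022) and for Lipschitz risk measures with general function approximation (Chen et al., 2024). There the entire return is observed. We use the state augmentation of Bäuerle and Ott (2011), but only in the analysis.

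In continuous time, Wiltzer et al. (2022), Jia (2024) and Xie (2025) develop distributional or risk-sensitive methods. To our knowledge, no earlier result gives sublinear regret for such objectives over general model classes with boundedly many measurements per episode.

The closest statistical problem is that of Tian et al. (2017). If each unit of a population reveals $k$ flips of a coin with hidden bias, the law of the bias cannot be learned to Wasserstein error $o(1/k)$. Our results show that this barrier has no counterpart when the measured state is Markov.

## 3 Problem Setup

**Stochastic Differential Equation Formulation.** A model $M=(f,g)$ in a known class $\mathcal M$ and a policy $u\in\Pi$ determine
$$
dx(t)=f(x(t),u(x(t)))\,dt+g(x(t),u(x(t)))\,dw(t).
$$
For each $(M,u)$ we fix a time-homogeneous Markov family of continuous solutions in $\mathcal X\subseteq\mathbb R^l$. Let $p_M(u,x,t)$ be the law of $x(t)$ started from $x$. Its density $p_M(\cdot\mid u,x,t)$ is taken against a reference measure that may depend on $(u,x,t)$. We assume that all objects are measurable and that the maxima below are attained.

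**Learning Protocol.** The true model is $M^*\in\mathcal M$. In episode $n$, the agent runs a policy $u_n$ from a known state $x_{\rm ini}$ over $[0,T]$ and measures the state at finitely many times. It does not observe the return
$$
A=\int_0^T b(x(t),u_n(x(t)))\,dt .
$$
We write $\mu_M^u$ for the law of the return under $(M,u)$.

**Performance Metrics.** For a known functional $\rho$ of this law, let
$$
\mathrm{Regret}(N)=\sum_{n=1}^N\Big(\max_{u\in\Pi}\rho(\mu_{M^*}^u)-\rho(\mu_{M^*}^{u_n})\Big).
$$
Let $W_1(\mu,\nu)$ be the supremum of $|\int\phi\,d(\mu-\nu)|$ over $1$-Lipschitz $\phi:\mathbb R\to\mathbb R$. Let $W_{\rm cx}\le W_1$ be the same supremum over convex $1$-Lipschitz $\phi$. We consider objectives that are $1$-Lipschitz in one of these metrics.

The $W_{\rm cx}$ class contains expectations of concave $1$-Lipschitz utilities and
$$
\alpha\,\mathrm{CVaR}_\alpha=\sup_c\{\alpha c-\mathbb E(c-A)_+\}.
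$$
For $A\in[0,1]$ it also contains half the variance. The $W_1$ class further contains all $1$-Lipschitz expected utilities and the negative $W_1$ distance to a target law.

## 4 CTRL with Paired Measurements

**Randomized Pairs.** For an integer $\ell\ge0$, let $\mathcal D_\ell$ be the law of the unordered pair
$$
\{r,\ r+\tau \bmod 1\},\qquad r\sim\mathrm{Unif}(0,1),\quad \tau\sim\mathrm{Unif}(0,2^{-\ell})\ \text{independent}.
$$
The *uniform design* $\mathcal D_0$ gives two independent uniform times. The *multiscale design* is the mixture $\frac1{L+1}\sum_{\ell=0}^L\mathcal D_\ell$.

**Maximum Likelihood Estimation.** Two consecutive known states $x,x'$ of an episode, a time $t$ apart under policy $u$, form a transition $(y,x')$ with $y=(u,x,t)$. Let $\mathcal L_n(M)$ be the sum of $\log p_M(x'\mid y)$ over all transitions before episode $n$.

> **Algorithm 1 (Pair-MLE).**
> Input: a design, a radius $\beta$, and grids $0=t_n^0<\dots<t_n^{m_n}=T$ with gaps $\Delta_{n,k}=t_n^{k+1}-t_n^k$. For $n=1,\dots,N$:
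> 1. Set $\mathcal P_n=\{M:\mathcal L_n(M)\ge\max_{M'}\mathcal L_n(M')-\beta\}$.
> 2. Choose $(u_n,M_n)$ maximizing $\rho(\mu_M^u)$ over $\Pi\times\mathcal P_n$.
> 3. For each grid interval, independently draw a pair from the design and rescale it to that interval.
> 4. Run $u_n$. Measure the state at these pairs and at the interior grid points.

Episode $n$ uses $3m_n-1$ measurements. The algorithm never estimates the return of an individual episode.

## 5 Analysis of Pair-MLE

**Assumption 5.1.** *The reward $b$ is known and takes values in $[0,1]$. Under every model, policy and starting state, $\int_0^T b\,dt\le1$ almost surely.*

This is the normalization of Zhao et al. (2025a), imposed on the whole class. The second condition is automatic when $T\le1$. We also use their complexity measures.

**Definition 5.2.** *Let $\mathrm{Var}^u$ be the variance of $\mu_{M^*}^u$, and let $\psi_M(y)=\mathbb H^2(p_M(y),p_{M^*}(y))$.*

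- *The eluder dimension $\mathrm{DE}_1(\epsilon)$ is the greatest length of a sequence $y_1,y_2,\dots$ such that each $j$ admits an $M$ with $\sum_{i<j}\psi_M(y_i)\le\epsilon<\psi_M(y_j)$.*
- *The bracketing number $\mathcal N(\epsilon)$ is the least number of brackets $[\underline p,\bar p]$ that cover $\{p_M\}$ and satisfy $\sup_y\int(\bar p-\underline p)(\cdot\mid y)\le\epsilon$.*

Our first result concerns Markov processes alone. Let $P,Q$ be laws of right-continuous Markov processes $(x_t)_{t\in[0,1]}$ on a Polish space, possibly time-inhomogeneous, with the same deterministic starting point. Subscripts denote finite-dimensional marginals. Put
$$
\eta_\ell=\mathbb E_{\{r,s\}\sim\mathcal D_\ell}\,\mathbb H^2(P_{r,s,1},Q_{r,s,1}),\qquad \bar\eta_L=\frac1{L+1}\sum_{\ell=0}^L\eta_\ell .
$$

**Theorem 5.3.** *Let $A=\int_0^1b(x_t)\,dt$ for a measurable $b$ with values in $[0,1]$. Let $\Phi(x,a)$ be measurable and $1$-Lipschitz in $a\in\mathbb R$, with $\Phi(x,0)=0$. For every integer $L\ge0$,*
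$$
|(\mathbb E_P-\mathbb E_Q)\Phi(x_1,A)|\lesssim 2^{-L/2}+
\begin{cases}
(L+1)\sqrt{\eta_0}&\text{(a) if $\Phi$ is convex in $a$,}\\
(L+1)\sqrt{\bar\eta_L}&\text{(b) always,}\\
(L+1+\kappa^{-1/2})\sqrt{\eta_0}&\text{(c) if $\partial_a\Phi$ is $\kappa^{-1}$-Lipschitz in $a$.}
\end{cases}
$$

If $\Phi$ does not depend on $x$, we may replace $x_1$ by a constant, which removes time $1$ from $\eta_\ell$. Smoothing at scale $\kappa$ and optimizing then gives, for the two laws of $A$,
$$
W_{\rm cx}\lesssim\sqrt{\eta_0}\,\log(2/\eta_0),\qquad W_1\lesssim\eta_0^{1/3}.
$$
Appendix A.3 shows that the exponent $1/3$ is sharp.

To state the regret bound, set $\boldsymbol\Delta_n^2=\sum_k\Delta_{n,k}^2$, $\mathbf m=3\sum_nm_n$ and $L=\lceil2\log_2(2+NT)\rceil$. For $\delta\in(0,1)$, set
$$
d=1\vee\sup_{\epsilon\ge1/\mathbf m}\mathrm{DE}_1(\epsilon),\qquad
\beta=3+2\log\frac{\mathcal N(1/\mathbf m)}\delta,\qquad \Lambda=d\beta\log\mathbf m .
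$$

**Theorem 5.4.** *Let*
$$
\mathcal R=\Lambda+\sqrt{\Lambda\sum_{n=1}^N\big(\mathrm{Var}^{u_n}+L^2\boldsymbol\Delta_n^2\big)} .
$$
*Under Assumption 5.1, Algorithm 1 satisfies the following with probability at least $1-2\delta$.*

*(a) With the uniform design and $\rho$ $1$-Lipschitz in $W_{\rm cx}$, $\mathrm{Regret}(N)\lesssim\mathcal R$.*

*(b) With the multiscale design and $\rho$ $1$-Lipschitz in $W_1$, $\mathrm{Regret}(N)\lesssim\mathcal R$.*

*(c) With the uniform design and $\rho$ $1$-Lipschitz in $W_1$, $\mathrm{Regret}(N)\lesssim\mathcal R+\big(N\Lambda\sum_{n,k}\Delta_{n,k}^3\big)^{1/3}$.*

*Proof sketch.* Appendix B proves both theorems. There are three ideas.

- We pass from $Q$ to $P$ by refining a random dyadic grid. The grid values come from $P$. The rewards between them come from bridges of $Q$, shifted to have the conditional means of $P$. Consecutive levels then differ by conditionally independent, centered terms.
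- Changing many such terms changes a convex expectation only slightly. If their total variance is small, each has little influence. If it is large, their sum is spread out and smooths the kinks of the test function. Level $\ell$ therefore costs $\sqrt{2^{-\ell}\eta_\ell}$. The factor $2^{-\ell}$ exactly offsets the rarity of lags of that size under uniform sampling.
- We apply the resulting inequality within each interval of the agent's grid, and use the law of total variance across intervals. ∎

**Corollary 5.5.** *Let $T=1$ and use $m$ equal gaps. In cases (a) and (b), with probability at least $1-2\delta$,*
$$
\mathrm{Regret}(N)\lesssim\Lambda+\sqrt{\Lambda N\big(\max_u\mathrm{Var}^u+L^2/m\big)}.
$$
*Case (c) adds $\Lambda^{1/3}(N/m)^{2/3}$. Taking $m=1$ uses two measurements per episode.*

We next give lower bounds. Each uses $T=1$, two policies and two models with a common diffusion coefficient, so $d=1$ and $\mathcal N\le2$.

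**Proposition 5.6.** *Fix a grid with $m$ gaps $\Delta_k$, used in every episode. There is an instance on which any agent that adds at most one measurement per grid interval has worst-case expected regret*
$$
\gtrsim N\Big(\sum_k\Delta_k^2\Big)^{1/2}\ge N/\sqrt m
$$
*for $\mathrm{CVaR}_{1/2}$, and also for a concave $1$-Lipschitz utility. Such an agent cannot distinguish $\mathrm{Var}^u=0$ from $\mathrm{Var}^u=\sum_k\Delta_k^2/36$.*

Suppose now that the extra times are drawn at the start of each episode. We say they have *pair rate* $\lambda$ if, given the past and the chosen policy, the expected number of pairs $r<s$ of extra times in any Borel set $E\subseteq[0,1]^2$ is at most $\lambda^2|E|$. This holds for $\lambda$ independent uniform times. It also holds for the uniform design on $m$ equal gaps, with $\lambda=2m$.

**Theorem 5.7.** *Let $N\ge3$ and $m\le\lambda\le N$. There are an instance and a $1$-Lipschitz utility for which any agent that measures the equidistant grid with $m$ gaps, together with extra times of pair rate $\lambda$, has worst-case expected regret*
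$$
\gtrsim\Big(\frac N{\lambda\log N}\Big)^{2/3}.
$$

**Remark 5.8.** This matches the extra term in Corollary 5.5 up to logarithms. For square-root regret with general Lipschitz utilities, uniform sampling thus needs $\widetilde\Theta(N^{1/4})$ measurements per episode. The multiscale design needs two.

**Remark 5.9.** In the hard instance, the state records the accumulated reward modulo a small number. Rotating this counter slightly shifts a lattice on which the return concentrates. Since the counter is uniform on a circle, no single measurement detects the rotation. Only two nearby measurements can.

## 6 Conclusion and Limitations

**Conclusion.** For a Markov system, two random measurements per interval make the return distribution as learnable as the bound (1) makes its mean. One measurement is insufficient. Whether the two times may be uniform depends on the objective: $W_{\rm cx}$-Lipschitz objectives allow it, while general $W_1$-Lipschitz objectives require short lags to be oversampled.

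**Limitations.** Like CT-MLE, Pair-MLE needs an optimistic planning oracle and exact state measurements. We have not optimized logarithmic factors, and discontinuous objectives such as quantiles are not covered. The lower bounds use degenerate, discontinuous coefficients. In Theorem 5.7 the utility depends on $N$, and times chosen adaptively within an episode are not covered.

## A Additional Results from Main Paper

### A.1 A two-model reduction

Each lower bound constructs a *good* and a *bad* process whose objective values differ by some $G>0$. There are two constant policies $u\in\{0,1\}$. Under model $M_i$, policy $u$ produces the good process if $u=i$ and the bad one otherwise. The state includes a clock, so the SDEs are time-homogeneous. After clock time $1$, the other coordinates are frozen and the reward is zero.

Suppose that, given the past and the policy, the laws of one episode's data under the two models are at squared Hellinger distance at most $h^2\le1/(8N)$. The affinity $1-\mathbb H^2$ of the full histories is then at least $(1-h^2)^N\ge7/8$, so their total variation distance is at most $1/2$. Thus $\mathbb P_0(u_n\ne0)+\mathbb P_1(u_n\ne1)\ge1/2$ for every $n$. One of the two models therefore gives expected regret at least $NG/4$.

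### A.2 Proof of Proposition 5.6

Rescale time in each grid interval to $s\in[0,3]$. The state $y\in\mathbb R^2$ starts at $0$ and evolves as follows.

- On $[0,1)$, $dy=dw$.
- On $[1,2)$, $y$ rotates about the origin at angular speed $2\pi$ in the good process and is frozen in the bad one. The reward is $\mathbf 1\{y_1>0\}$ here and zero in the other phases.
- On $[2,3)$, $dy=-y\,ds/(3-s)$, so $y(3)=0$.

The grid states are deterministic and the intervals are independent. By rotation invariance of the Gaussian law, all one-time marginals agree. The data therefore have the same law under both processes.

The good return is $1/6$. The bad return is $\frac16+\frac16\sum_k\Delta_k\xi_k$, with independent uniform signs $\xi_k$. This proves the variance claim. By symmetry, the gap in $\mathrm{CVaR}_{1/2}$ is $\frac16\mathbb E|\sum_k\Delta_k\xi_k|$, and the gap for the utility $-(1/6-a)_+$ is half of that. Khintchine's inequality bounds both below by a constant times $(\sum_k\Delta_k^2)^{1/2}$. Apply A.1 with $h=0$. ∎

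### A.3 Proof of Theorem 5.7

**Construction.** Let $J\ge2$ be a multiple of $m$. Divide $[0,1]$ into $J$ equal cells and rescale time in each to $s\in[0,5]$. Besides the clock, the state consists of $y\in\mathbb R$ and a counter $z\in\mathbb R/\mathbb Z$, viewed as a circle in the plane. Both start at $0$.

Let $F$ be the standard normal distribution function and $R=\sqrt{8\log(20J)}$. Set $\theta=0$ for the good process and $\theta=1/(2J)$ for the bad one.

| $s$ | $dy$ | $dz/ds$ | Reward $b$ |
|---|---|---|---|
| $[0,1)$ | $dw$ | $0$ | $0$ |
| $[1,2)$ | $0$ | $F(y)$ | $F(y)$ |
| $[2,3)$ | $-y\,ds/(3-s)$ | $0$ | $0$ |
| $[3,4)$ | $dw$ | $\frac12+y/R+\theta$ | $\frac12+y/R$, clipped to $[0,1]$ |
| $[4,5)$ | $-y\,ds/(5-s)$ | $\mathbf 1\{z\ne0\}$ | $\mathbf 1\{z\ne0\}$ |

In the last phase we take the solution absorbed at $z=0$. Each cell ends at $y=z=0$. Hence the cells are independent and the grid measurements carry no information.

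**The returns differ.** Clipping occurs in a given cell with probability at most $2e^{-R^2/8}=1/(10J)$. Without clipping, the counter travels a total distance $\int_0^5b\,ds+\theta$, and this distance is an integer. With probability at least $0.9$, therefore,
$$
5JA+J\theta\in\mathbb Z .
$$
So $\mathbb E\cos(10\pi JA)$ is at least $0.8$ for the good process and at most $-0.8$ for the bad one. The $1$-Lipschitz utility $\cos(10\pi Ja)/(10\pi J)$ has gap $G\ge1/(20J)$.

**The measurements are close.** Fix measurement times $s_1<\dots<s_j$ in one cell. Let $\bar s_i$ be the projection of $s_i$ onto $[3,4]$, and put $\tau_i=\bar s_{i+1}-\bar s_i$.

By the Markov property, the measurements are obtained from $(y(\bar s_i),z(\bar s_i))_{i\le j}$ through a kernel that does not depend on $\theta$. The variable $z(3)=F(y(1))$ is uniform and independent of the path of $y$ on $[3,4]$. The same is then true of $z(\bar s_1)$. By data processing, it suffices to compare the values $y(\bar s_i)$ and the real-valued increments
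$$
\int_{\bar s_i}^{\bar s_{i+1}}\big(\tfrac12+y/R+\theta\big)\,ds .
$$
The law of the $y(\bar s_i)$ does not depend on $\theta$. Given them, the increments are independent Gaussians with variances $\tau_i^3/(12R^2)$. Their means under the two processes differ by $\tau_i/(2J)$. Since $\mathbb H^2(N(0,v),N(c,v))=1-e^{-c^2/(8v)}$, the squared Hellinger distance for the cell is at most
$$
\sum_{i:\tau_i>0}\min\Big\{1,\frac{R^2}{J^2\tau_i}\Big\}.
$$

Enlarge this sum to all pairs of measurements in the cell. On $(0,1]$, the image of Lebesgue measure on $\{0\le s<s'\le5\}$ under $(s,s')\mapsto\bar s'-\bar s$ consists of a density bounded by $5$ and an atom of mass $3$ at $1$. The integral of the summand against this measure is $\lesssim R^2J^{-2}\log J$. Returning to real time contributes a factor $(5J)^{-2}$. Using the pair rate and summing over the $J$ cells gives
$$
h^2\lesssim\lambda^2J^{-3}\log^2J .
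$$
With $\lambda=2$, this gives $\eta_0\lesssim J^{-3}\log^2J$ while $W_1\gtrsim1/J$. So the exponent $1/3$ after Theorem 5.3 is sharp.

Finally, let $J$ be the least multiple of $m$ above $C(N\lambda^2\log^2N)^{1/3}$. Because $m\le\lambda\le N$, $J$ is at most twice this threshold, and so $J\le2CN^2$. For a large universal $C$ we get $Nh^2\le1/8$. By A.1, the regret is at least $N/(80J)$. ∎

## B Proof of Main Theorems

### B.1 Auxiliary lemmas

The first lemma collects standard facts.

**Lemma B.1.** *Let $P,Q$ be laws of $(Y,X)$. For any versions of the conditional laws, put $e^2=\mathbb E_P\mathbb H^2(P_{X|Y},Q_{X|Y})$. Then*
$$
e\le2\mathbb H(P,Q),\qquad \mathbb H(P,Q)\le\mathbb H(P_Y,Q_Y)+e. \tag{2}
$$
*If $\varphi$ takes values in an interval of length one, then*
$$
|(\mathbb E_P-\mathbb E_Q)\varphi|\le\sqrt{8\mathbb V_P(\varphi)}\;\mathbb H(P,Q)+2\mathbb H^2(P,Q). \tag{3}
$$

*Proof.* The law $P_Y\otimes Q_{X|Y}$ is at distance $e$ from $P$ and at distance $\mathbb H(P_Y,Q_Y)\le\mathbb H(P,Q)$ from $Q$. The triangle inequality gives (2). For (3), center $\varphi$ under $P$, write $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$, and apply Cauchy–Schwarz. ∎

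The next lemma combines Lindeberg-type interpolation with anti-concentration. Its first bound does not depend on the number of summands.

**Lemma B.2.** *Let $(X_i)_{i\le n}$ and $(Y_i)_{i\le n}$ each be independent families in $[0,\tau]$, with laws $\mu_i$ and $\nu_i$. Put $h^2=\sum_i\mathbb H^2(\mu_i,\nu_i)$. For $1$-Lipschitz $\phi$,*
$$
\Big|\mathbb E\phi\Big(\sum_i(X_i-\mathbb EX_i)\Big)-\mathbb E\phi\Big(\sum_i(Y_i-\mathbb EY_i)\Big)\Big|\lesssim\Omega\,\tau h,
$$
*where (a) $\Omega=1$ if $\phi$ is convex, (b) $\Omega=\sqrt n$ always, and (c) $\Omega=\sqrt n\min\{1,\tau/\kappa\}$ if $\phi'$ is $\kappa^{-1}$-Lipschitz.*

*Proof.* By mollification, assume $\phi$ is smooth. For $t\in[0,1]$, draw independent $X_i^t\sim(1-t)\mu_i+t\nu_i$, with variances $\sigma_i^2$. Put
$$
\sigma^2=\sum_i\sigma_i^2,\qquad S_t=\sum_i(X_i^t-\mathbb EX_i^t),\qquad g_i(x)=\mathbb E\phi(S_t-X_i^t+x).
$$
Differentiating both the product measure and the centering gives
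$$
\frac d{dt}\mathbb E\phi(S_t)=\sum_i\int\big[g_i(x)-x\,\mathbb E\phi'(S_t)\big](\nu_i-\mu_i)(dx).
$$
Let $\omega$ be the largest oscillation of any $g_i'$ on $[0,\tau]$. Since $\mathbb E\phi'(S_t)=\mathbb Eg_i'(X_i^t)$, the bracket is $\omega$-Lipschitz on $[0,\tau]$. Its standard deviation at $X_i^t$ is thus at most $\omega\sigma_i$.

For densities $p,q$ and $0<t<1$, Cauchy–Schwarz gives $t(1-t)(\sqrt p+\sqrt q)^2\le(1-t)p+tq$. Therefore
$$
\int\frac{(q-p)^2}{(1-t)p+tq}\le\frac{2\mathbb H^2(p,q)}{t(1-t)} .
$$
Center each bracket, then apply Cauchy–Schwarz in each integral and over $i$:
$$
\Big|\frac d{dt}\mathbb E\phi(S_t)\Big|\le\omega\sigma h\sqrt{\frac2{t(1-t)}} .
$$
The last factor is integrable, so it remains to show $\omega\sigma\lesssim\Omega\tau$ for each $t$. We always have $\sigma\le\tau\sqrt n$ and $\omega\le2$. In case (c) we also have $\omega\le\tau/\kappa$. This proves (b) and (c).

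In case (a), we may assume $\sigma>\tau$, since otherwise $\omega\sigma\le2\tau$. Here $\phi''\ge0$ and $\int\phi''\le2$. With $B_i=S_t-X_i^t$, the oscillation of $g_i'$ equals
$$
\int\phi''(z)\,\mathbb P(z-\tau\le B_i\le z)\,dz\le2\sup_z\mathbb P(z-\tau\le B_i\le z).
$$
The variable $B_i$ is a sum of independent terms with total variance $s^2\ge\sigma^2-\tau^2/4\ge3\sigma^2/4$. Their absolute third central moments sum to at most $\tau s^2$. By the Berry–Esseen theorem, the distribution function of $B_i$ is uniformly within $O(\tau/s)$ of that of a Gaussian with variance $s^2$. Hence $\omega\lesssim\tau/\sigma$. ∎

### B.2 Proof of Theorem 5.3

Write $H_{r,s}=\mathbb H(P_{r,s},Q_{r,s})$. For $r<t<s$, the Markov property and (2) give
$$
\mathbb H^2(P_{r,t,s},Q_{r,t,s})\le(H_{r,t}+2H_{t,s})^2\le5(H_{r,t}^2+H_{t,s}^2). \tag{4}
$$

**Step 1: Random partitions.** Draw $\xi_1\sim\mathrm{Unif}(1/2,1)$ and then $\xi_2\sim\mathrm{Unif}(0,\xi_1)$. Let $\mathcal I_\ell$ be the partition of $[0,1]$ cut by the lattice $\xi_2+\xi_12^{-\ell}\mathbb Z$. It has at most $2^{\ell+1}+1$ intervals, each of length at most $2^{-\ell}$. Each interval splits into at most two at the next level. Define
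$$
\alpha_\ell=\sum_{[r,s]\in\mathcal I_\ell}H_{r,s}^2,\qquad
\gamma_\ell=\sum_{[r,s]\in\mathcal I_\ell}\int_r^s(H_{r,t}^2+H_{t,s}^2)\,dt .
$$
We claim that
$$
\mathbb E_\xi\alpha_\ell\le8\cdot2^\ell\eta_\ell,\qquad \mathbb E_\xi\gamma_\ell\le6\eta_\ell. \tag{5}
$$
By data processing and the common starting point, each of the following is at most $\eta_\ell$:
$$
2^\ell\iint_{0<s-r<2^{-\ell}}H_{r,s}^2\,dr\,ds,\qquad \int_0^1H_{0,t}^2\,dt,\qquad\int_0^1H_{t,1}^2\,dt .
$$
The lattice spacing has density $2^{\ell+1}$ on $(2^{-\ell-1},2^{-\ell})$. Given the spacing, the lattice is stationary with intensity at most $2^{\ell+1}$. Thus interior intervals contribute at most $4\cdot2^\ell\eta_\ell$ to $\mathbb E_\xi\alpha_\ell$. Each of the two boundary intervals contributes at most $2\cdot2^\ell\eta_\ell$.

For fixed $t$, the interval containing $t$ has left endpoint $\max\{0,t-v\}$, where $v$ has density at most $2^{\ell+1}$ on $(0,2^{-\ell})$. The terms $H_{r,t}^2$ therefore contribute at most $2\eta_\ell+\eta_\ell$ to $\mathbb E_\xi\gamma_\ell$. The terms $H_{t,s}^2$ are symmetric. This proves (5).

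We now fix the partitions until Step 5.

**Step 2: Hybrid returns.** For $I=[r,s]$, let $A_I=\int_Ib(x_t)\,dt$. Fix a version $K_I(\cdot\mid x_r,x_s)$ of the conditional law of $A_I$ under $Q$, supported on $[0,|I|]$ for all endpoint values. Let $c_I^Q$ be its mean, and put
$$
c_I^P=\mathbb E_P[A_I\mid x_r,x_s],\qquad e_I=c_I^P-c_I^Q .
$$
To bound $e_I$, draw $t$ uniformly from $I$ and flip a coin with bias $b(x_t)$. Given $(x_r,x_s)$, this coin has bias $c_I^P/|I|$ under $P$ and $c_I^Q/|I|$ under $Q$. By $\mathrm{TV}\le\sqrt2\,\mathbb H$, (2) and data processing,
$$
\mathbb E_Pe_I^2\le8|I|\int_r^s\mathbb H^2(P_{r,t,s},Q_{r,t,s})\,dt .
$$
Together with (4), this gives
$$
\sum_{I\in\mathcal I_\ell}\mathbb E_Pe_I^2\le40\cdot2^{-\ell}\gamma_\ell . \tag{6}
$$
Now draw a path from $P$. Given it, draw independent $\tilde A_I\sim K_I(\cdot\mid x_r,x_s)$, and define
$$
Z_\ell=\sum_{I\in\mathcal I_\ell}(\tilde A_I+e_I).
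$$
We will repeatedly use one consequence of the Markov property. Given the states at the points of a partition, the pieces of the path are independent, and the law of each depends only on its two endpoints.

**Step 3: The first and last levels.** If the states at the endpoints of $\mathcal I_0$ were drawn from $Q$, then $(x_1,\sum_{I\in\mathcal I_0}\tilde A_I)$ would have the $Q$-law of $(x_1,A)$. There are at most three intervals, so by (2) the endpoint laws under $P$ and $Q$ are at distance $\lesssim\sqrt{\alpha_0}$. Also $|\Phi(x,a)|\le1$ for $a\in[0,1]$. With (6), we obtain
$$
|\mathbb E\Phi(x_1,Z_0)-\mathbb E_Q\Phi(x_1,A)|\lesssim\sqrt{\alpha_0}+\sqrt{\gamma_0}. \tag{7}
$$
Given the states at the endpoints of $\mathcal I_L$, both $Z_L$ and $A$ have mean $\sum_Ic_I^P$ and variance at most $\frac14\sum_I|I|^2\le2^{-L}/4$. Thus
$$
|\mathbb E\Phi(x_1,Z_L)-\mathbb E_P\Phi(x_1,A)|\le2^{-L/2}. \tag{8}
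$$

**Step 4: One refinement.** Let $\ell\ge1$. Let $\mathbb E'$ denote expectation given the states at the endpoints of $\mathcal I_{\ell-1}$, which include $x_1$. For $I\in\mathcal I_{\ell-1}$, sum over its children $I'\in\mathcal I_\ell$ to define
$$
X_I=\sum_{I'}\tilde A_{I'},\qquad e_I'=\sum_{I'}e_{I'},\qquad Y_I=\tilde A_I .
$$
The tower property gives $\mathbb E'(X_I+e_I')=c_I^P=\mathbb E'Y_I+e_I$. With $c=\sum_Ic_I^P$, it follows that
$$
Z_\ell=c+\sum_I(X_I-\mathbb E'X_I)+\sum_I(e_I'-\mathbb E'e_I'),\qquad
Z_{\ell-1}=c+\sum_I(Y_I-\mathbb E'Y_I).
$$
Within each sum, the terms are conditionally independent. By (6), the last sum in $Z_\ell$ has second moment at most $80\cdot2^{-\ell}\gamma_\ell$. Since $\Phi$ is Lipschitz, deleting this sum costs $\lesssim\sqrt{2^{-\ell}\gamma_\ell}$.

If $I$ is not split, then $X_I=Y_I$. Suppose $I=[r,s]$ is split at $t$, and consider the kernel that generates $(x_r,x_s,X_I)$ from $(x_r,x_t,x_s)$. It maps $Q_{r,t,s}$ to the $Q$-law of $(x_r,x_s,A_I)$, for which $K_I$ is a conditional law. By (2) and data processing, the conditional laws of $X_I$ and $Y_I$ have expected squared Hellinger distance at most $4\mathbb H^2(P_{r,t,s},Q_{r,t,s})$. No absolute continuity is needed, because (2) allows any version of $K_I$. By (4), these bounds sum over $I$ to at most $20\alpha_\ell$.

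Apply Lemma B.2 conditionally, with $\phi=\Phi(x_1,c+\cdot)$, $\tau=2^{1-\ell}$ and $n\le2^\ell+1$. Jensen's inequality yields
$$
|\mathbb E\Phi(x_1,Z_\ell)-\mathbb E\Phi(x_1,Z_{\ell-1})|\lesssim\sqrt{2^{-\ell}\gamma_\ell}+\Omega_\ell2^{-\ell}\sqrt{\alpha_\ell}. \tag{9}
$$
Here $\Omega_\ell$ equals $1$, $2^{\ell/2}$ and $2^{\ell/2}\min\{1,2^{-\ell}/\kappa\}$ in cases (a), (b) and (c).

**Step 5: Summation.** Add (7), (8) and (9), average over the partitions, and use (5):
$$
|(\mathbb E_P-\mathbb E_Q)\Phi(x_1,A)|\lesssim2^{-L/2}+\sum_{\ell=0}^L(1+\Omega_\ell)\sqrt{2^{-\ell}\eta_\ell}.
$$
As measures, $\mathcal D_\ell\le2^\ell\mathcal D_0$. Hence $2^{-\ell}\eta_\ell\le\eta_0$, which proves (a). Case (b) follows from $\sum_\ell\sqrt{\eta_\ell}\le(L+1)\sqrt{\bar\eta_L}$. In case (c), the $\Omega_\ell$ decay geometrically on both sides of $2^{-\ell}=\kappa$, so $\sum_\ell\Omega_\ell\lesssim\kappa^{-1/2}$. ∎

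### B.3 Lemmas on confidence sets

The next two lemmas adapt the usual bracketing argument (van de Geer, 2000) and eluder argument (Russo and Van Roy, 2013; Liu et al., 2022).

**Lemma B.3.** *With probability at least $1-\delta$, the following holds for all $n$. The set $\mathcal P_n$ contains $M^*$, and each $M\in\mathcal P_n$ satisfies $\sum_j\psi_M(y_j)\le2\beta$, where the sum is over transitions before episode $n$.*

*Proof.* Write $p^*=p_{M^*}$ and $\epsilon=1/\mathbf m$. Measurement times are drawn before the episode, so $x_j'\sim p^*(y_j)$ given the preceding data and times.

For an upper bracket $\bar p$, let $a(y)=\int\sqrt{\bar pp^*}$. Since $ae^{1-a}\le1$, the running product of $\sqrt{\bar p/p^*}(x_j'\mid y_j)\,e^{1-a(y_j)}$ is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta$, all brackets and all initial segments of the data satisfy
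$$
\tfrac12\sum_j\log\frac{\bar p}{p^*}(x_j'\mid y_j)+\sum_j(1-a(y_j))\le\log\frac{\mathcal N(\epsilon)}\delta .
$$
If $\bar p$ brackets $p=p_M$, then
$$
\begin{aligned}
a&=1-\psi_M+\int(\sqrt{\bar p}-\sqrt p)\sqrt p+\int(\sqrt{\bar p}-\sqrt p)(\sqrt{p^*}-\sqrt p)\\
&\le1-\psi_M+\tfrac\epsilon2+\sqrt{2\epsilon\psi_M}\le1-\tfrac12\psi_M+\tfrac32\epsilon .
\end{aligned}
$$
Therefore $\mathcal L_n(M)-\mathcal L_n(M^*)+\sum_j\psi_M(y_j)\le\beta$ for all $M$ and $n$. Both claims follow. ∎

Let $S_n$ be the sum of $\psi_{M_n}(y)$ over the transitions of episode $n$. Let $q_n$ be the expectation of $\min\{1,S_n\}$ given the previous episodes.

**Lemma B.4.** *With probability at least $1-2\delta$, the event of Lemma B.3 holds and $\sum_nq_n\lesssim\Lambda$.*

*Proof.* In each episode, keep the transitions up to and including the first at which the running sum reaches $1$, or all of them if it never does. List the kept inputs as $y_j$, and let $\psi_j$ be the function $\psi_{M_n}$ of their episode. On the event of Lemma B.3, $\sum_{i<j}\psi_j(y_i)\le2\beta+1$.

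Fix $\epsilon\ge1/\mathbf m$ and take $\lfloor(2\beta+1)/\epsilon\rfloor+1$ bins. Process the inputs with $\psi_j(y_j)>\epsilon$ in order. Put each into a bin whose current $\psi_j$-sum is at most $\epsilon$. Such a bin exists by the pigeonhole principle. Each bin is an eluder sequence, so it holds at most $d$ inputs. Integrating over $\epsilon$,
$$
\sum_n\min\{1,S_n\}\le\sum_j\psi_j(y_j)\le1+d\int_{1/\mathbf m}^1\Big(1+\frac{2\beta+1}\epsilon\Big)d\epsilon\lesssim\Lambda .
$$
For $X\in[0,1]$ we have $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Thus $\exp\sum_n(q_n/2-\min\{1,S_n\})$ has mean at most $1$. With probability at least $1-\delta$, Markov's inequality gives $\sum_nq_n\le2\sum_n\min\{1,S_n\}+2\log(1/\delta)$. ∎

### B.4 Regret decomposition and total variance

Fix an episode, condition on the earlier ones, and drop the index $n$. Let $P$ and $Q$ denote the dynamics of $u$ under $M^*$ and $M_n$.

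**Lemma B.5.** *Let $\phi$ be $1$-Lipschitz, and suppose one of the following holds:*

*(a) the design is uniform and $\phi$ is convex;*

*(b) the design is multiscale;*

*(c) the design is uniform and $\phi'$ is $\kappa^{-1}$-Lipschitz.*

*Put $\Gamma=L^2\boldsymbol\Delta^2$ in cases (a) and (b), and $\Gamma=L^2\boldsymbol\Delta^2+\kappa^{-1}\sum_k\Delta_k^3$ in case (c). Then*
$$
|(\mathbb E_Q-\mathbb E_P)\phi(A)|\lesssim\sqrt{(\mathrm{Var}^u+\Gamma)q}+q+T2^{-L/2}.
$$

*Proof.* Let $x_k$ and $a_k$ be the state and accumulated reward at $t^k$. Let $\mathcal F_k$ be generated by the path up to $t^k$ and the pairs in earlier intervals. Unmarked expectations are under $P$.

**Stopping.** Let $s_k\le3$ be the contribution of interval $k$ to $S$. Define the stopping time
$$
\zeta=m\wedge\min\{k:s_0+\dots+s_{k-1}\ge1\}.
$$
Let $h_k^2$ be the squared Hellinger distance between the $P$- and $Q$-laws of the measurements in interval $k$, started at $x_k$ and averaged over the pair. Iterating (2) gives $h_k^2\le3\mathbb E[s_k\mid\mathcal F_k]$. Since $\sum_{k<\zeta}s_k\le4\min\{1,S\}$,
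$$
\mathbb E\sum_{k<\zeta}h_k^2\le12q,\qquad\mathbb P(\zeta<m)\le q. \tag{10}
$$

**Decomposition.** Define
$$
U_k(x,a)=\mathbb E_Q\Big[\phi\Big(a+\int_{t^k}^Tb\,dt\Big)\ \Big|\ x(t^k)=x\Big],
$$
and define $U_k^*$ likewise under $P$. As functions of $a$, they inherit the assumptions on $\phi$. By Assumption 5.1, both take values in $\phi([a,a+1])$.

Thus $G_k=(U_k-U_k^*)(x_k,a_k)$ satisfies $|G_k|\le1$ and $G_m=0$. The quantity to be bounded is $|G_0|$. By the Markov property,
$$
\varepsilon_k:=G_k-\mathbb E[G_{k+1}\mid\mathcal F_k]=(\mathbb E_Q-\mathbb E_P)\big[U_{k+1}(x_{k+1},a_{k+1})\mid x_k,a_k\big].
$$
Put $Y=\mathbb E\sum_{k<\zeta}|\varepsilon_k|$. Telescoping and (10) give $|G_0|\le Y+q$.

**One interval.** Write
$$
U_{k+1}(x,a_k+\Delta_ka)=U_{k+1}(x,a_k)+\Delta_k\Phi(x,a).
$$
We apply (3) to the first term. We apply Theorem 5.3 to $\Phi$, after rescaling the interval to $[0,1]$. In case (c), $\partial_a\Phi$ is $(\Delta_k/\kappa)$-Lipschitz. In the last interval, $U_m$ does not depend on $x$, so the unmeasured state $x(T)$ can be replaced by a constant.

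With $v_k=\mathbb V(U_{k+1}(x_{k+1},a_k)\mid\mathcal F_k)$, we get
$$
|\varepsilon_k|\lesssim\big(\sqrt{v_k}+L\Delta_k+\kappa^{-1/2}\Delta_k^{3/2}\big)h_k+h_k^2+\Delta_k2^{-L/2},
$$
where the term containing $\kappa$ appears only in case (c). Put $V=\mathbb E\sum_{k<\zeta}v_k$. Cauchy–Schwarz and (10) give
$$
Y\lesssim\sqrt{(V+\Gamma)q}+q+T2^{-L/2}. \tag{11}
$$

**Total variance.** The variable $U_{k+1}(x_{k+1},a_k)$ is within $\Delta_k$ of $U_{k+1}^*(x_{k+1},a_{k+1})+G_{k+1}$. The sequence $U_k^*(x_k,a_k)$ is a martingale ending at $\phi(A)$. Its expected conditional variances therefore sum to $\mathbb V\phi(A)\le\mathrm{Var}^u$. For $G$, telescoping gives
$$
\mathbb E\sum_{k<\zeta}\mathbb V(G_{k+1}\mid\mathcal F_k)=\mathbb EG_\zeta^2-G_0^2+\mathbb E\sum_{k<\zeta}\big(G_k^2-(G_k-\varepsilon_k)^2\big)\le q+2Y .
$$
Hence $V\le3(\mathrm{Var}^u+\boldsymbol\Delta^2+q+2Y)$. Substitute this into (11) and absorb the term $\sqrt{Yq}$ by the arithmetic–geometric mean inequality. ∎

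### B.5 Proof of Theorem 5.4

Work on the event of Lemma B.4. By optimism, the regret of episode $n$ is at most $\rho(\mu_{M_n}^{u_n})-\rho(\mu_{M^*}^{u_n})$. This is at most the $W_{\rm cx}$ distance between the two laws in case (a), and their $W_1$ distance in cases (b) and (c).

For (a) and (b), take the supremum over $\phi$ in Lemma B.5 and sum over $n$. Cauchy–Schwarz, $\sum_nq_n\lesssim\Lambda$ and $NT2^{-L/2}\le1$ give $\mathrm{Regret}(N)\lesssim\mathcal R$.

For (c), convolve each $1$-Lipschitz $\phi$ with the uniform law on $[-\kappa,\kappa]$. This changes $\phi$ by at most $\kappa/2$ and makes its derivative $\kappa^{-1}$-Lipschitz. The same summation gives
$$
\mathrm{Regret}(N)\lesssim\mathcal R+N\kappa+\Big(\kappa^{-1}\Lambda\sum_{n,k}\Delta_{n,k}^3\Big)^{1/2}.
$$
Choosing $\kappa=N^{-2/3}\big(\Lambda\sum_{n,k}\Delta_{n,k}^3\big)^{1/3}$ completes the proof. ∎
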